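# Sharp Observation Designs for Latent Ornstein–Uhlenbeck Dynamics: Dimension-Free Identification from Longitudinal Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Ornstein–Uhlenbeck (OU) models describe interacting disease processes that are seen only through ordinal scores at a few visits. For the CLOUD model, Wu, Wang and Huang (2026) proved that Lyapunov coordinates represent the admissible dynamics exactly, and that the data identify these coordinates when the lags between visits fill an interval. Their large-sample theory also assumes nonsingular Fisher information and global separation of the likelihood. We replace the interval by a finite design whose size does not depend on the latent dimension. Under the probit link, any four visits that do not lie on a common grid identify every parameter value, and so does almost every set of five lags. Both counts are sharp in every latent dimension above one. Under the logit link, with a four-point condition on the predictor, each count drops by one. In all these designs the Fisher information is nonsingular. We also show that, in latent dimension above one, the parameter depends continuously on the observed law exactly when the lag distribution satisfies Cramér's condition. This yields a Bernstein–von Mises theorem on the full parameter space. The separation assumption cannot give this result, because it fails on an open set of parameters when the visit gaps have a joint density.

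**Keywords:** Aliasing; Bayesian inference; Identifiability; Item response theory; Longitudinal design; Multivariate Ornstein–Uhlenbeck process.

## 1 Introduction

Longitudinal studies often measure several related health domains through ordinal items. A latent OU model links the items to a Gaussian process whose drift matrix describes how the domains affect one another. Tran et al. (2021) developed this approach for categorical outcomes. Wu, Wang and Huang (2026), abbreviated below as WWH, extended it to the Continuous Latent Ornstein–Uhlenbeck Dynamics (CLOUD) framework, which has a covariate-dependent mean and a Lyapunov parameterization of the drift. Monti et al. (2026) study other stable parameterizations. The central theoretical result of WWH is that their coordinates are exact. The coordinates correspond bijectively to admissible dynamics (Theorem 1 there), and they are determined by the law of the ordinal data (Theorem E.1). Their asymptotic result, Theorem F.1, rests on this identification.

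Three questions remain. First, the identification proof uses analytic continuation from an interval of lags, so it excludes every study with finitely many schedules. Remark E.1 of WWH points to the difficulty: with few lags, the random intercepts must be separated from an oscillating latent covariance. Second, nonsingularity of the Fisher information is assumed. Third, so is a global separation property of the likelihood, which is verified only for compact parameter spaces.

Earlier work addresses parts of the first question. Aliasing on a grid was studied by Phillips (1973) and Hansen and Sargent (1983), and its removal by irregular sampling goes back to Shapiro and Silverman (1960). In discrete time, the trait–state–error model of Kenny and Zautra (1995) is known to require four waves, and Cao (2026) gives a rank criterion for the random-intercept cross-lagged panel model. These panel results do not identify a continuous-time drift. For analytic models with $d$ parameters, $2d+1$ generic experiments suffice (Sontag, 2002; see also Wieck-Sosa and Shalizi, 2026). For CLOUD, that count grows quadratically with the latent dimension.

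This paper makes three contributions. First, we identify all parameters from a number of visits or lags that is independent of the dimension, and we determine the smallest such numbers. The key step reduces the matrix problem to the real zeros of a scalar differential equation of order three. Second, the same reduction proves that the Fisher information is nonsingular. Third, we characterize when the parameter is a continuous function of the observed law. From this we obtain posterior normality without likelihood separation, which we show can fail.

Section 2 states the results, Section 3 applies them to study design, and Section 4 discusses their scope. The proofs are in Appendices A–D.

## 2 Methods

### 2.1 Model specification

We use the model of WWH and suppress the subject index. A subject's design $W$ consists of visit times $t_1<\dots<t_{n_v}$, visit-level covariates $x_j^{(1)}$ and baseline covariates $x^{(2)}$. The response to item $k\in\{1,\dots,K\}$ at visit $j$ satisfies

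$$
Y_{jk}\le m\iff \epsilon_{jk}+\Lambda_k^\top r(t_j)+b_k\le\theta_{km}-g_k^\top w_j, \tag{1}
$$

where

$$
w_j=(x_j^{(1)},\,t_jx^{(2)},\,t_j),\qquad g_k=(\beta_k,\,\Phi^\top\Lambda_k,\,\alpha^\top\Lambda_k).
$$

Each item has at least two categories and strictly ordered thresholds. The errors $\epsilon_{jk}$ are standard normal (probit link) or standard logistic (logit link). The intercepts are $b_k\sim N(0,\sigma_k^2)$ with $\sigma_k>0$, and $\Sigma_b=\operatorname{diag}(\sigma_k^2)$. The errors, the intercepts, the process $r$ and the design are mutually independent.

The process $r$ is a centered stationary OU process in $\mathbb R^R$ with

$$
\operatorname{Cov}\{r(t+\tau),r(t)\}=e^{-\Gamma\tau}\Omega\quad(\tau\ge0),\qquad \Gamma=(S+A)\Omega^{-1}. \tag{2}
$$

Here $S\succ0$, $A^\top=-A$, and $\Omega$ is a positive-definite correlation matrix. The matrices $S$ and $A$ are the symmetric and skew-symmetric parts of $\Gamma\Omega$, and every eigenvalue of $\Gamma$ has positive real part. A known set $\mathcal A$ of $R$ anchor items has a diagonal loading block with positive diagonal. The other loadings are unrestricted. The free entries of $(\theta,\Lambda,\beta,\sigma,S,A,\Omega,\Phi,\alpha)$ form a vector $\Psi$ in an open set $\Theta\subset\mathbb R^d$.

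**Assumption 1 (Design).** The law of $W$ does not depend on $\Psi$, and $\Pr(n_v\ge2)>0$. The support $\mathcal W$ of $w_j$, for a uniformly chosen visit $j$, has full affine span.

**Assumption 2 (Recording).** Responses are missing at random, by a mechanism that does not involve $\Psi$. Given the design and the responses, a complete record has positive probability.

Let $P_\Psi$ be the law of a subject's observed record $O$, including the design. Let $\ell(\Psi;O)$ be the log probability, under (1) and given $W$, of the recorded response values. For a fixed recording mechanism, $dP_{\Psi'}/dP_\Psi=e^X$ with $X=\ell(\Psi')-\ell(\Psi)$.

Holding the mechanism fixed loses nothing. If $\Psi$ and $\Psi'$ give the same observed law under two different mechanisms, then $Ee^X=Ee^{-X}=1$ under that law. This forces $X=0$ almost surely.

Let $\nu$ be the law of the lag between a uniformly chosen pair of distinct visits, given $n_v\ge2$. Define the *effective lag set* by

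$$
\mathcal T=\operatorname{supp}\nu\quad\text{(probit)},\qquad \mathcal T=\{0\}\cup\operatorname{supp}\nu\quad\text{(logit)}.
$$

For the probit link, put $\Theta^\circ=\Theta$. For the logit link, let $\Theta^\circ$ consist of the parameters such that, for every item $k$, the set $\mathcal W$ contains four distinct collinear points on which $g_k^\top w$ is not constant. WWH require a whole segment of such points. The reduction to four points is due, for a single logistic-normal regression, to Shklyar (2015).

The set $\Theta^\circ$ is open. If it is nonempty, its complement in $\Theta$ lies in the zero set of a nonzero polynomial and is therefore Lebesgue null. We assume throughout that $\Theta^\circ$ is nonempty.

### 2.2 Identifiability and information

An *arithmetic progression* is a set $\tau_0+\Delta\mathbb Z$ with $\Delta>0$.

**Theorem 1 (Dimension-free identification).** *There is a Lebesgue-null set $\mathcal N\subset\mathbb R^4$, the same for all models, with the following property. Let Assumptions 1–2 hold, and suppose that one of these conditions is met:*

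*(i) $\mathcal T$ has a finite accumulation point;*

*(ii) $\mathcal T$ contains $s,\ s+a,\ s+c,\ s+a+c$ for some $a,c>0$, and lies in no arithmetic progression;*

*(iii) $\mathcal T$ contains points $\tau_0,\dots,\tau_4$ with $(\tau_j-\tau_0)_{j=1}^4\notin\mathcal N$.*

*Then, for all $K\ge R\ge1$ and every $\Psi\in\Theta^\circ$:*

*(a) if $\Psi'\in\Theta$ and $P_{\Psi'}=P_\Psi$, then $\Psi'=\Psi$;*

*(b) no nonzero direction $\dot\Psi$ has $\dot\Psi^\top\nabla\ell(\Psi;O)=0$ almost surely. Thus the Fisher information $\mathcal I(\Psi)$ is positive definite whenever it is finite.*

Theorem E.1 of WWH is the case of (a) in which $\mathcal T$ contains an interval. No genericity is imposed on the drift, which may have complex eigenvalues, repeated eigenvalues or Jordan blocks.

**Theorem 2 (Sharpness).** *Let Assumptions 1–2 hold, and let $K=R\ge2$. Conclusions (a) and (b) of Theorem 1 each fail at some point of $\Theta^\circ$ if one of these conditions is met:*

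*(iv) $\mathcal T$ lies in an arithmetic progression;*

*(v) $\mathcal T$ has at most three points;*

*(vi) $\mathcal T=\{\tau_0,\dots,\tau_3\}$, and the three differences $\tau_j-\tau_0$ are linearly independent over $\mathbb Q$.*

Four effective lags can therefore succeed when they have the pattern in (ii), although almost every set of four fails. Repeated visits produce that pattern automatically.

**Corollary 1 (Exact criterion for repeated visits).** *Let Assumptions 1–2 hold, with $K\ge R\ge2$. Suppose that, with positive probability, a subject has at least four visits (probit) or three visits (logit). Then every $\Psi\in\Theta^\circ$ is identified if and only if $\operatorname{supp}\nu$ lies in no grid $\Delta\mathbb Z$. In that case, conclusion (b) also holds throughout $\Theta^\circ$.*

Appendices A and B prove Theorem 1. Appendix C proves Theorem 2 and Corollary 1.

### 2.3 Asymptotic properties

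**Assumption 3 (Bounded independent subjects).** The records $O_1,\dots,O_N$ are independent and identically distributed. Visit counts, times and covariates are bounded.

The information is then finite (Lemma D.1). Write $L_N(\Psi)=\sum_i\ell(\Psi;O_i)$. For a prior $\Pi$, the posterior is proportional to $e^{L_N}d\Pi$. The *Bernstein–von Mises property* holds at $\Psi_0$ if, in $P_{\Psi_0}$-probability,

$$
\Big\|\Pi\{\sqrt N(\Psi-\Psi_0)\in\cdot\mid O_{1:N}\}-N\{Z_N,\mathcal I(\Psi_0)^{-1}\}\Big\|_{\rm TV}\to0,
$$

where $Z_N=N^{-1/2}\mathcal I(\Psi_0)^{-1}\nabla L_N(\Psi_0)$. The relevant property of the design is Cramér's condition,

$$
\limsup_{|\omega|\to\infty}|\hat\nu(\omega)|<1,\qquad \hat\nu(\omega)=\int e^{\mathrm i\omega\tau}\,\nu(d\tau). \tag{3}
$$

It holds whenever $\nu$ has an absolutely continuous component.

**Theorem 3 (Continuous inversion and posterior normality).** *Let Assumptions 1–2 hold.*

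*(a) Under (3), if $\Psi\in\Theta^\circ$, $\Psi_n\in\Theta$ and $\|P_{\Psi_n}-P_\Psi\|_{\rm TV}\to0$, then $\Psi_n\to\Psi$. If $R\ge2$ and (3) fails, this implication fails at some $\Psi\in\Theta^\circ$.*

*Suppose also that Assumption 3 holds and that $\Pi$ is a probability measure with a continuous positive density on $\Theta$.*

*(b) If (3) holds and $\int(|\Psi|+\|\Omega^{-1}\|)^\kappa\,d\Pi<\infty$ for some $\kappa>0$, then the Bernstein–von Mises property holds at every $\Psi_0\in\Theta^\circ$.*

*(c) Under any of (i)–(iii), with no moment condition, it holds at Lebesgue-almost every $\Psi_0\in\Theta^\circ$.*

Assumption F.4 of WWH requires $N^{-1}\{L_N(\Psi)-L_N(\Psi_0)\}$ to stay below a negative constant outside each neighborhood of $\Psi_0$, with probability tending to one. Part (b) cannot be obtained by verifying that assumption.

**Proposition 1 (Failure of likelihood separation).** *Let Assumptions 1–3 hold, with $R\ge2$. Suppose that, given $n_v$, the successive visit gaps have a joint density. For every $\Psi_0$ in some nonempty open subset of $\Theta^\circ$, there is $c>0$ such that, almost surely for all large $N$,*

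$$
\sup_{\Psi\in\Theta\setminus\mathcal K}L_N(\Psi)-L_N(\Psi_0)\ge cN\qquad\text{for every compact }\mathcal K\subset\Theta.
$$

*In particular, no sequence of global likelihood maximizers is consistent at $\Psi_0$.*

A rapidly rotating drift can fit a separate phase to each observed gap. Bariletto et al. (2025) exhibit the same contrast between maximum likelihood and the posterior in an oscillatory family of densities. Appendix D proves Theorem 3 and Proposition 1.

## 3 Application to study design

Table 1 collects the counts given by Theorems 1 and 2.

**Table 1.** Smallest designs that identify every $\Psi\in\Theta^\circ$ for all $K\ge R$. The entries are the same for every $R\ge2$.

| Design quantity | Probit | Logit |
|---|---|---|
| Visits in one common schedule | 4 | 3 |
| Distinct positive lags, best choice | 4 | 3 |
| Distinct positive lags, almost every choice | 5 | 4 |

Consider a two-arm trial in which treatment is the only covariate and acts on the latent slopes. Suppose all subjects are seen at times $0,\ 1,\ 1+\sqrt2,\ 3$. Under the probit link, every parameter is identified and has nonsingular information. The same holds under the logit link if each item has a nonzero mean slope in at least one arm, because that arm's four visits give four collinear points of $\mathcal W$. This design has neither the interval of lags nor the continuous predictor required by WWH.

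If each subject can be seen only twice, it suffices to assign subjects at random to five generic follow-up times. If the gaps are instead independent and uniform on $(0.5,1.5)$, as in the simulations of WWH, then (3) holds. With bounded covariates, both Theorem 3(b) and Proposition 1 apply to that design.

## 4 Discussion

The number of visits needed to identify CLOUD does not grow with the number of latent domains. The designs that give global identification in Theorem 1 also give nonsingular information. Under Cramér's condition, posterior normality needs only a fractional moment of the prior, with no compactness restriction on the parameter space.

The results have limits. The lower bounds of Theorem 2 use only anchor items, and additional informative items may permit smaller designs. Conditions (i)–(vi) do not classify every exceptional lag set. Logit items with a constant predictor remain outside the theory. Finally, a finite lag set never satisfies (3), so high-frequency drifts can come arbitrarily close in law to the true one. For such designs we prove identification at every point of $\Theta^\circ$, but posterior normality only at almost every point.

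# Supplementary Material

## Appendix A. Reduction to a scalar equation

Write $\partial=d/d\tau$. Call a set $\mathcal T\subset\mathbb R$ *resolving* if, for all $\lambda,\mu\in\mathbb C$ with positive real parts, the only complex solution of

$$
\partial(\partial+\lambda)(\partial+\mu)f=0 \tag{A.1}
$$

that vanishes on $\mathcal T$ is $f\equiv0$.

### A.1 Resolving sets

**Lemma A.1.** *There is a null set $\mathcal N\subset\mathbb R^4$ such that each of (i)–(iii) makes $\mathcal T$ resolving.*

*Proof.* Solutions of (A.1) are entire, which settles (i).

For (ii), write $f=\delta+f_1$ with $\delta$ constant. Here $f_1=c_1e^{-\lambda\tau}+c_2e^{-\mu\tau}$ if $\lambda\ne\mu$, and $f_1=(c_1+c_2\tau)e^{-\lambda\tau}$ if $\lambda=\mu$. Let $E_af(\tau)=f(\tau+a)$. In both cases the operator $(E_a-e^{-\lambda a})(E_c-e^{-\mu c})$ annihilates $f_1$. Apply it to $f$ and evaluate at $s$. The result involves only the four points in (ii), so

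$$
0=\delta(1-e^{-\lambda a})(1-e^{-\mu c}).
$$

Hence $\delta=0$. Suppose $f_1\not\equiv0$. If $\lambda=\mu$, it has at most one zero. If $\lambda\ne\mu$, its real zeros lie in a coset of the proper closed subgroup $\{\tau\in\mathbb R:e^{(\mu-\lambda)\tau}=1\}$. In either case they lie in an arithmetic progression, contrary to (ii).

For (iii), the solution of (A.1) is entire jointly in $\tau$, $\lambda$, $\mu$ and its three initial values at $0$. Every nonzero solution is a multiple of one for which some initial value equals $1$. Fix one of these three normalizations. It leaves a family $f_z\not\equiv0$ indexed by $z\in\mathbb C^4$. The analytic set

$$
\{(z,\tau_0,\dots,\tau_4)\in\mathbb C^4\times\mathbb C^5:\ f_z(\tau_j)=0\text{ for all }j\}
$$

has discrete fibers over $z$, so its complex dimension is at most four.

An analytic set is a countable union of complex manifolds on each of which a given holomorphic map has constant rank (see Chirka, 1989, Chapter 1). By the rank theorem, the projection of our set to $\mathbb C^5$ lies in a countable union of complex submanifolds of dimension at most four. Each of these lies locally in the zero set of a nonzero holomorphic function. Such a zero set meets $\mathbb R^5$ in a Lebesgue-null set.

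Thus the real five-tuples that are not resolving form a null set. This set is invariant under a common translation of the five points, because (A.1) is translation invariant. By Fubini's theorem, the corresponding difference vectors form a null set $\mathcal N\subset\mathbb R^4$. ∎

### A.2 Matrix covariance functions

A matrix is *positive stable* if all its eigenvalues have positive real parts. A dot denotes a directional derivative with respect to parameters.

**Lemma A.2 (Matrix reduction).** *Let $\mathcal T$ be resolving. Consider functions $M(\tau)=e^{-G\tau}C+B$, where $G$ is positive stable and $C$ is invertible.*

*(a) The values of $M$ on $\mathcal T$ determine $(G,C,B)$.*

*(b) If $\dot M=0$ on $\mathcal T$, then $\dot G=\dot C=\dot B=0$.*

*Proof.* Let $L_G$ and $R_H$ denote left multiplication by $G$ and right multiplication by $H$. These operators commute with each other and with $\partial$. We first show that, for positive-stable $G$ and $H$,

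$$
\partial(\partial+L_G)(\partial+R_H)F=0\ \text{ and }\ F|_{\mathcal T}=0\quad\Longrightarrow\quad F\equiv0. \tag{A.2}
$$

Choose complex invertible matrices $U_1,U_2$ such that $U_1GU_1^{-1}$ is lower triangular and $U_2^{-1}HU_2$ is upper triangular. Call their diagonal entries $\lambda_i$ and $\mu_j$, and replace $F$ by $U_1FU_2$. The $(i,j)$ entry of the differential equation is then

$$
\partial(\partial+\lambda_i)(\partial+\mu_j)F_{ij}+(\text{other terms})=0.
$$

The other terms involve only entries $F_{i'j'}$ with $i'\le i$, $j'\le j$ and $i'+j'<i+j$. By induction on $i+j$, these entries vanish identically. Then $F_{ij}$ solves (A.1) and vanishes on $\mathcal T$, so $F_{ij}\equiv0$. This proves (A.2).

For (a), let $(G',C',B')$ give the same values on $\mathcal T$, and set $H=C'^{-1}G'C'$. The difference

$$
F=e^{-G\tau}C-C'e^{-H\tau}+(B-B')
$$

satisfies the equation in (A.2), since each term is annihilated by one of the three factors. So $F\equiv0$. Letting $\tau\to\infty$ gives $B=B'$. The value and the derivative at $0$ then give $C=C'$ and $G=G'$.

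For (b), put $Q=e^{-G\tau}C=Ce^{-H\tau}$, with $H=C^{-1}GC$. Differentiating $(\partial+L_G)Q=0$ with respect to the parameters gives

$$
(\partial+L_G)\dot Q=-\dot GCe^{-H\tau}. \tag{A.3}
$$

The right side is annihilated by $\partial+R_H$. Thus (A.2) applies to $F=\dot Q+\dot B$, and $\dot Q\equiv-\dot B$. Now (A.3) reads $G\dot B=\dot GCe^{-H\tau}$. Letting $\tau\to\infty$ gives $\dot B=0$, and then $\dot G=0$. Finally, $\dot C=\dot Q(0)=0$. ∎

## Appendix B. Identifiability from ordinal responses

### B.1 Logistic-normal distribution functions

In this subsection $\epsilon$ is standard logistic with density $f$, and $Z$ is an independent standard normal variable. Let $F_v$ and $f_v$ be the distribution function and density of $\epsilon+\sqrt vZ$.

For $a,\sigma\ge0$ not both zero, the density $k$ of $a\epsilon+\sigma Z$ gives a strictly totally positive kernel $k(x-y)$. This is classical for the Gaussian density. For the logistic density it follows from the composition formula and the identity $f(x-y)=e^{x+y}\int_0^\infty ue^{-ue^x}e^{-ue^y}du$. Convolution preserves the property.

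We use the resulting variation-diminishing theorem (Karlin, 1968, Chapter 5). If $\psi$ is bounded, piecewise continuous, not almost everywhere zero, and has at most $m$ sign changes, then $k*\psi$ has at most $m$ distinct real zeros.

For $a>0$, part (a) below is the four-point identification result of Shklyar (2015). We give a proof because we also need the Gaussian endpoint $a=0$ and the first-order statement (b).

**Lemma B.1.** *Let $v>0$.*

*(a) Let $a,\sigma\ge0$, not both zero. If the distribution function of $m+a\epsilon+\sigma Z$ agrees with $F_v$ at four distinct points, then $(m,a,\sigma)=(0,1,\sqrt v)$.*

*(b) If $(c_0+c_1u)f_v(u)+c_2f_v'(u)$ vanishes at four distinct points, then $c_0=c_1=c_2=0$.*

*Proof.* (a) Suppose the two triples differ. Label them $(m_i,a_i,\sigma_i)$ with $a_1\ge a_2$, and rescale so that $a_1=1$. Put $\sigma_0=\min(\sigma_1,\sigma_2)$. Then $(a_2,\sigma_0)\ne(0,0)$.

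In law, $\epsilon=a_2\epsilon+U$ for an independent variable $U$. If $a_2=1$, then $U=0$. Otherwise $U$ has density proportional to $1/(\cosh x+\rho)$, where $\rho=\cos\pi a_2\in(-1,1]$. Indeed, that density has characteristic function $\sinh(\pi a_2t)/\{a_2\sinh(\pi t)\}$, read as a limit when $a_2=0$.

The difference of the two distribution functions is therefore $k*\psi$. Here $k$ is the density of $a_2\epsilon+\sigma_0Z$, and $\psi$ is the difference of the distribution functions of

$$
m_1+U+\sigma_1'Z\quad\text{and}\quad m_2+\sigma_2'Z,\qquad \sigma_i'=(\sigma_i^2-\sigma_0^2)^{1/2}.
$$

If either variable is constant, $\psi$ has at most one sign change. It is not almost everywhere zero, because the triples differ.

Otherwise $a_2<1$, $\sigma_2'>0$ and $\sigma_1'=0$. The log ratio of the two densities then has second derivative

$$
(\sigma_2')^{-2}-q\{\cosh(x-m_1)\},\qquad q(y)=\frac{1+\rho y}{(y+\rho)^2}.
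$$

On $[1,\infty)$,

$$
q'(y)=-\frac{(1-\rho^2)+(1+\rho y)}{(y+\rho)^3},
$$

which is negative wherever $q$ is positive. So $q$ takes each positive value at most once, and the second derivative has at most two zeros. By Rolle's theorem, the densities agree at no more than four points. Since $\psi(\pm\infty)=0$, it follows that $\psi$ has at most three real zeros.

In all cases $k*\psi$ has at most three zeros, a contradiction.

(b) Let $\phi_v$ be the $N(0,v)$ density. We have $uf_v(u)=\{(xf)*\phi_v\}(u)-vf_v'(u)$ and $f'(x)=-f(x)\tanh(x/2)$. So the function in (b) equals $\phi_v*\psi$, where

$$
\psi(x)=f(x)\{c_0+c_1x-(c_2-c_1v)\tanh(x/2)\}.
$$

The second derivative of $\tanh(x/2)$ has exactly one zero. Hence, unless all three coefficients vanish, $\psi$ has at most three zeros, and so does $\phi_v*\psi$. ∎

### B.2 Standardized parameters

Put $v_k=\Lambda_k^\top\Omega\Lambda_k+\sigma_k^2$ and $s_k=(1+v_k)^{1/2}$. A tilde denotes division of $\theta_{km}$, $g_k$, $\Lambda_k$ or $\sigma_k$ by $s_k$. Define

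$$
\eta=(\tilde\theta,\tilde g),\qquad V(\tau)=\tilde\Lambda e^{-\Gamma\tau}\Omega\tilde\Lambda^\top+\tilde\Sigma_b .
$$

With $D=\tilde\Lambda_{\mathcal A}$, the anchor block of $V$ is

$$
V_{\mathcal{AA}}(\tau)=e^{-G\tau}C+B,\qquad G=D\Gamma D^{-1},\quad C=D\Omega D,\quad B=(\tilde\Sigma_b)_{\mathcal{AA}}. \tag{B.1}
$$

Note that $GC+CG^\top=2DSD\succ0$.

**Lemma B.2 (Reconstruction).** *For any fixed $\tau\ge0$, the parameter $\Psi$ is a smooth function of $(\eta,G,C,B,V(\tau))$.*

*Proof.* First, $D=\operatorname{diag}(C_{rr}^{1/2})$, $\Omega=D^{-1}CD^{-1}$ and $\Gamma=D^{-1}GD$. These give $S$ and $A$. Next,

$$
\tilde\Lambda_k^\top=V_{k\mathcal A}(\tau)(e^{-\Gamma\tau}\Omega D)^{-1}\quad(k\notin\mathcal A),\qquad
\tilde\Sigma_b=V(\tau)-\tilde\Lambda e^{-\Gamma\tau}\Omega\tilde\Lambda^\top .
$$

We now know $V(0)$, and $s_k=\{1-V_{kk}(0)\}^{-1/2}$ restores the original scales. Finally, the vectors $g_k$ give $\beta$, $\Lambda\Phi$ and $\Lambda\alpha$, and $\Lambda$ has full column rank. Each formula is smooth near every admissible value. ∎

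The next lemma follows WWH in using univariate probabilities first and bivariate probabilities second.

**Lemma B.3 (Inversion of the link).** *Let Assumptions 1–2 hold, and let $\Psi\in\Theta^\circ$.*

*(a) If $P_{\Psi_n}\to P_\Psi$ in total variation, then along a subsequence $\eta_n\to\eta$ and $V_n(\tau)\to V(\tau)$ for $\nu$-almost every $\tau$. For the logit link, also $V_n(0)\to V(0)$.*

*(b) If the score at $\Psi$ in the direction $\dot\Psi$ vanishes almost surely, then $\dot\eta=0$ and $\dot V=0$ on $\mathcal T$.*

*Proof.* Let $p_\Psi(y\mid W)$ be the probability of the complete response pattern $y$. Let $\pi(y,W)>0$ be the probability that it is fully recorded. Then

$$
2\|P_{\Psi_n}-P_\Psi\|_{\rm TV}\ge E\sum_y\pi(y,W)\,|p_{\Psi_n}(y\mid W)-p_\Psi(y\mid W)|.
$$

In (a), we may therefore assume that $p_{\Psi_n}(y\mid W)\to p_\Psi(y\mid W)$ for all $y$ and almost every $W$. In (b), restriction to complete records gives $\dot p_\Psi(y\mid W)=0$ for all $y$ and almost every $W$.

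*Univariate probabilities in (a).* Fix $k$ and $m$. The probability of $Y_{jk}\le m$ is the distribution function of $(\epsilon_{jk}+\sqrt{v_k}Z)/s_k$ evaluated at $\tilde\theta_{km}-\tilde g_k^\top w_j$. For the probit link, this is the standard normal distribution function.

For the logit link, pass to a subsequence along which $(1,\sqrt{v_{n,k}})/s_{n,k}$ tends to a unit vector $(a,\sigma)$. For either link, the distribution functions now converge uniformly to a continuous, strictly increasing limit $F$. Hence $\tilde\theta_{n,km}-\tilde g_{n,k}^\top w$ has a finite limit for almost every $w$. These $w$ are dense in $\mathcal W$, so they have full affine span, and the coefficients converge. By continuity, their limits satisfy

$$
F(\tilde\theta_{\infty,km}-\tilde g_{\infty,k}^\top w)=\Pr\nolimits_\Psi(Y_{jk}\le m\mid w_j=w),\qquad w\in\mathcal W. \tag{B.2}
$$

For the logit link, restrict (B.2) to the four collinear points and use $u=\theta_{km}-g_k^\top w$ as a coordinate on their line. We obtain $F(cu+c')=F_{v_k}(u)$ at four distinct values of $u$, and monotonicity forces $c>0$. Lemma B.1(a) gives $a=c$ and $\sigma=c\sqrt{v_k}$. Thus $v_{n,k}\to\sigma^2/a^2=v_k$.

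For both links, $F$ is therefore the standardized distribution function under $\Psi$. Equation (B.2) and the full affine span give $\eta_n\to\eta$.

*Univariate probabilities in (b).* For the probit link, the derivative of $\tilde\theta_{km}-\tilde g_k^\top w$ vanishes on $\mathcal W$, so $\dot\eta=0$. For the logit link, $\partial F_v/\partial v=f_v'/2$ gives

$$
(\dot\theta_{km}-\dot g_k^\top w)f_{v_k}(u)+\tfrac12\dot v_kf_{v_k}'(u)=0,\qquad w\in\mathcal W.
$$

On the line through the four points, $\dot\theta_{km}-\dot g_k^\top w$ is affine in $u$. Lemma B.1(b) gives $\dot v_k=0$. The full affine span then gives $\dot\eta=0$.

*Bivariate probabilities.* Consider two distinct item–visit pairs at lag $\tau\ge0$, with item $k$ at the later visit and item $l$ at the earlier one. Their joint cumulative probability is a continuous function of the two standardized cutpoints and of $c=V_{kl}(\tau)$. For the logit link it also depends on $(v_k,v_l)$. All arguments other than $c$ have been controlled above.

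The derivative in $c$ is strictly positive. For the probit link it is a bivariate normal density (Plackett, 1954). For the logit link it is $s_ks_l$ times the expectation of a product of two logistic densities (Price, 1958).

In (a), the sequence $V_{n,kl}(\tau)$ is bounded, and strict monotonicity shows that its only limit point is $V_{kl}(\tau)$. In (b), the chain rule gives $\dot V_{kl}(\tau)=0$. These conclusions hold for $\nu$-almost every $\tau$, and at $\tau=0$ when $k\ne l$. For the logit link, the identity $V_{kk}(0)=v_k/(1+v_k)$ supplies the diagonal at lag zero. Continuity in $\tau$ extends (b) to all of $\mathcal T$. ∎

### B.3 Proof of Theorem 1

By Lemma A.1, $\mathcal T$ is resolving.

If $P_{\Psi'}=P_\Psi$, apply Lemma B.3(a) to the constant sequence $\Psi'$. With continuity in $\tau$, it gives $\eta'=\eta$ and $V'=V$ on $\mathcal T$. Lemma A.2(a), applied to (B.1), gives $(G',C',B')=(G,C,B)$. Lemma B.2, used at any $\tau\in\mathcal T$, gives $\Psi'=\Psi$.

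If the score vanishes in the direction $\dot\Psi$, Lemmas B.3(b) and A.2(b) show that $\eta$, $G$, $C$, $B$ and $V(\tau)$, for $\tau\in\mathcal T$, all have derivative zero. Lemma B.2 and the chain rule give $\dot\Psi=0$. ∎

## Appendix C. Sharpness of the design conditions

A *damped sinusoid* is a function

$$
\varphi(\tau)=e^{-a\tau}(p\cos\omega\tau+q\sin\omega\tau),\qquad a>0,\quad\omega\ne0,\quad(p,q)\in\mathbb R^2\setminus\{0\}.
$$

**Lemma C.1.** *Under each of (iv)–(vi), some damped sinusoid is constant on $\mathcal T$.*

*Proof.* For (iv), take $e^{-\tau}\sin\{\pi(\tau-\tau_0)/\Delta\}$.

For (v), enlarge $\mathcal T$ to three points $\tau_0$, $\tau_0+x$, $\tau_0+y$, and put $\lambda=1+\mathrm i\omega$. The function

$$
\omega\longmapsto\operatorname{Im}\{(1-e^{-\lambda y})(1-e^{-\bar\lambda x})\}
$$

is an odd trigonometric polynomial. Being almost periodic, it either vanishes identically or takes both signs on $(0,\infty)$. It therefore has a positive zero. At that zero the three complex numbers $e^{-\lambda\tau}$ are collinear. The equation of their line gives $p$, $q$ and the constant value.

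For (vi), consider the map

$$
\Xi(a,\delta,\omega,\phi)=\big(\arcsin(\delta e^{a\tau_j})-\omega\tau_j-\phi\big)_{j=0}^3,
$$

defined for $a>0$, $0<\delta<\min_je^{-a\tau_j}$ and $\omega,\phi\in\mathbb R$. Its Jacobian determinant is

$$
\pm\,\delta\det\big[\,1,\ \tau_j,\ h_j,\ \tau_jh_j\,\big]_{j=0}^3,\qquad h_j=\frac{e^{a\tau_j}}{(1-\delta^2e^{2a\tau_j})^{1/2}}.
$$

By Rolle's theorem, a nonzero real combination of $1,\tau,e^\tau,\tau e^\tau$ has at most three zeros. So the determinant is nonzero for $a=1$ and small $\delta$, and the image of $\Xi$ contains an open set.

The image is also invariant under translation by the plane $\{(\omega\tau_j+\phi)_j\}$. By (vi) and Kronecker's theorem, this plane is dense modulo $2\pi\mathbb Z^4$. Hence the image meets $2\pi\mathbb Z^4$. At such a point,

$$
e^{-a\tau_j}\sin(\omega\tau_j+\phi)=\delta\qquad(j=0,\dots,3).
$$

Since $a,\delta>0$, necessarily $\omega\ne0$. ∎

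**Proof of Theorem 2.** Let the damped sinusoid $\varphi$ equal $\delta$ on $\mathcal T$. First take $R=2$, and put

$$
E=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

For small real $h$, define

$$
C_h=\tfrac14(I+hpE),\qquad B_h=\tfrac14(I-h\delta E),
$$

$$
Q_h=\tfrac14\Big\{hqE+h^2pq\,I+\sqrt{(1-h^2p^2)(1+h^2q^2)}\,J\Big\},\qquad G_h=aI-\omega Q_hC_h^{-1}.
$$

The diagonal entries of $Q_hC_h^{-1}$ are $hq$ and $-hq$, and $\det Q_h=\det C_h=(1-h^2p^2)/16$. By the Cayley–Hamilton theorem, $(Q_hC_h^{-1})^2=-I$. Consequently,

$$
V_h(\tau):=e^{-G_h\tau}C_h+B_h=e^{-a\tau}(C_h\cos\omega\tau+Q_h\sin\omega\tau)+B_h,
$$

and

$$
V_h(\tau)-V_{-h}(\tau)=\tfrac h2\{\varphi(\tau)-\delta\}E. \tag{C.1}
$$

For $R>2$, add a fixed diagonal block with $G=I$ and $C=B=I/4$.

At $h=0$, we have $C_h\succ0$ and $G_hC_h+C_hG_h^\top\succ0$. Also $B_h$ is positive diagonal, and the diagonal entries of $C_h+B_h$ are below $1$. These properties persist for small $h$. Fix the value of $\eta$ at some point of $\Theta^\circ$. Since $K=R$, the loading matrix is invertible, so any vectors $g_k$ can be realized. The formulas of Lemma B.2 therefore define a smooth curve $\Psi_h\in\Theta^\circ$ with this $\eta$ and with covariance function $V_h$.

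The observed law depends only on $\eta$, the restriction of $V$ to $\mathcal T$, and the off-diagonal entries of $V(0)$. For the probit link, this holds because the standardized threshold variables are jointly Gaussian with unit variances. For the logit link, it holds because $0\in\mathcal T$ and $V(0)$ determines the scales $s_k$.

By (C.1), all response probabilities are even in $h$, for almost every design. Thus $P_{\Psi_h}=P_{\Psi_{-h}}$, and the score along the curve vanishes at $h=0$. But $\varphi$ is not constant on $[0,\infty)$. So (C.1) also shows that $\Psi_h\ne\Psi_{-h}$ for $h\ne0$, and that the curve has nonzero velocity at $0$. ∎

We use one more family below. For $R\ge2$, extend $J$ by zeros to an $R\times R$ matrix. Starting from any point of $\Theta^\circ$, define $\Psi(\omega)\in\Theta^\circ$ by setting

$$
\Omega=S=I,\qquad A=\omega J. \tag{C.2}
$$

Its transition matrix $e^{-\tau}e^{-\omega\tau J}$ depends on $\omega$ only through $e^{\mathrm i\omega\tau}$.

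**Proof of Corollary 1.** Almost surely, all of a subject's lags lie in $\operatorname{supp}\nu$. Choose such a schedule with visits $t_1<t_2\le t_3<t_4$, allowing $t_2=t_3$ only for the logit link. Then $\mathcal T$ contains the pattern in (ii), with $s=t_3-t_2$, $a=t_2-t_1$ and $c=t_4-t_3$.

The set $\mathcal T$ also contains two numbers and their sum. Any arithmetic progression containing $\mathcal T$ must therefore contain $0$, and so is a grid. If no grid contains the lags, Theorem 1 applies. If $\operatorname{supp}\nu\subset\Delta\mathbb Z$, then $\Psi(0)$ and $\Psi(2\pi/\Delta)$ have the same law. This is the classical aliasing example recalled in Remark E.1 of WWH. ∎

## Appendix D. Large-sample properties

### D.1 Proof of Theorem 3(a)

Assume (3). A measure concentrated on a countable set has an almost periodic characteristic function and violates (3). So every set of full $\nu$-measure is uncountable. In particular, condition (i) holds.

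Let $P_{\Psi_n}\to P_\Psi$. It suffices to show that every subsequence has a further subsequence converging to $\Psi$. By Lemma B.3(a), we may assume that $\eta_n\to\eta$ and that $V_n\to V$ on a set $\mathcal E$ of full $\nu$-measure. The matrices $C_n$ and $B_n$ in (B.1) are positive definite with diagonal entries below $1$. We may also assume that they converge, to $C_\infty$ and $B_\infty$.

Put $X_n=C_n^{-1/2}G_nC_n^{1/2}$, with symmetric part $X_n^+$ and skew-symmetric part $X_n^-$. The Lyapunov inequality gives $X_n^+\succ0$. Hence $\|e^{-X_n\tau}\|\le1$ for $\tau\ge0$.

*The symmetric part is bounded.* Choose $\tau<\tau'$ in $\mathcal E$. Then

$$
\det\{V_{n,\mathcal{AA}}(\tau)-V_{n,\mathcal{AA}}(\tau')\}=\det C_n\cdot e^{-\tau\operatorname{tr}X_n^+}\cdot\det\{I-e^{-X_n(\tau'-\tau)}\}.
$$

We may take $\tau>0$. The same formula at $\Psi$ shows that the left side has a nonzero limit. The three factors are bounded in absolute value by $1$, $1$ and $2^R$, so each is bounded away from zero. Thus $C_\infty\succ0$ and $\operatorname{tr}X_n^+$ is bounded. Since $X_n^+\succ0$, the matrices $X_n^+$ are bounded.

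*The spectrum is bounded.* Suppose not. The real parts of the eigenvalues lie in $[0,\operatorname{tr}X_n^+]$. Along a subsequence, $X_n$ then has eigenvalues $a_n+\mathrm i\omega_n$ with $a_n$ convergent and $|\omega_n|\to\infty$, and with convergent unit eigenvectors $u_n$. For $\tau\in\mathcal E$, the matrices

$$
e^{-X_n\tau}=C_n^{-1/2}\{V_{n,\mathcal{AA}}(\tau)-B_n\}C_n^{-1/2}
$$

converge. So does $e^{-(a_n+\mathrm i\omega_n)\tau}=u_n^*e^{-X_n\tau}u_n$. By dominated convergence, $e^{\mathrm i\omega_n\tau}$ is a Cauchy sequence in $L^2(\nu)$. Hence $\hat\nu(\omega_n-\omega_m)\to1$ as $m,n\to\infty$. Choosing the indices so that $|\omega_n-\omega_m|\to\infty$ contradicts (3).

*The skew-symmetric part is bounded.* The bounded spectrum makes $\operatorname{tr}(X_n^2)$ bounded. The claim follows from

$$
\operatorname{tr}(X_n^2)=\|X_n^+\|_F^2-\|X_n^-\|_F^2 .
$$

We may therefore assume that $G_n\to G_\infty$. Then $e^{-G_\infty\tau}C_\infty+B_\infty=e^{-G\tau}C+B$ on the uncountable set $\mathcal E$, and by analyticity for all $\tau$. The first two derivatives at $0$ give $G_\infty C_\infty=GC$ and $G_\infty^2C_\infty=G^2C$. Since $GC$ is invertible, $G_\infty=G$. It follows that $C_\infty=C$ and $B_\infty=B$. Lemma B.2, used at a point of $\mathcal E$, gives $\Psi_n\to\Psi$.

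Conversely, suppose that (3) fails. Choose $\omega_n$ such that $\hat\nu(\omega_n)\to z$ with $|z|=1$, and such that $\omega_n':=\omega_{n+1}-\omega_n\to\infty$. Then $e^{\mathrm i\omega_n\tau}\to z$ in $L^2(\nu)$. Along a subsequence, $e^{\mathrm i\omega_n'\tau}\to1$ for $\nu$-almost every $\tau$. In the family (C.2), the response probabilities under $\Psi(\omega_n')$ then converge to those under $\Psi(0)$ for almost every design. Scheffé's lemma gives convergence in total variation, although the parameters diverge. ∎

### D.2 Likelihood regularity

Part (a) of the next lemma is a version of Lemma F.1 of WWH that needs no minimum visit gap.

**Lemma D.1.** *Let Assumptions 1–3 hold.*

*(a) On each compact subset of $\Theta$, the function $\ell(\Psi;O)$ and its parameter derivatives of each fixed order are bounded uniformly in $O$.*

*(b) Let $\Theta_M=\{\Psi\in\Theta:|\Psi|+\|\Omega^{-1}\|\le M\}$. There are constants $c$ and $m$ such that, for $M\ge1$ and $\Psi,\Psi'\in\Theta_M$,*

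$$
\|P_\Psi-P_{\Psi'}\|_{\rm TV}\le cM^m|\Psi-\Psi'|.
$$

*Proof.* Each response-pattern probability has the form $E\chi(u,\xi)$. Here $u$ lists the cutpoints $\theta_{km}-g_k^\top w_j$, and $\xi\sim N(0,\Sigma)$ lists the variables $\Lambda_k^\top r(t_j)+b_k$. The function $\chi$ is a product of differences of link distribution functions, so its derivatives of every order are bounded.

By the Gaussian covariance identity (Price, 1958), the derivative of $E\chi$ in a covariance direction $\dot\Sigma$ is

$$
\tfrac12\sum_{i,j}\dot\Sigma_{ij}\,E\,\partial_{\xi_i}\partial_{\xi_j}\chi.
$$

Iterating, the probability has derivatives of each order in $(u,\Sigma)$ that are bounded uniformly over all $u$ and all covariance matrices.

On a compact parameter set, $(u,\Sigma)$ and its parameter derivatives are uniformly bounded, and threshold spacings are bounded below. The probabilities are therefore bounded below as well. This proves (a).

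On $\Theta_M$, the Lyapunov inequality gives $\|e^{-\Gamma\tau}\|\le\|\Omega^{1/2}\|\,\|\Omega^{-1/2}\|\le(RM)^{1/2}$. Combine this with the identities

$$
\Omega^{-1}-\Omega'^{-1}=\Omega^{-1}(\Omega'-\Omega)\Omega'^{-1},\qquad
e^{-\Gamma\tau}-e^{-\Gamma'\tau}=\int_0^\tau e^{-\Gamma(\tau-s)}(\Gamma'-\Gamma)e^{-\Gamma's}\,ds.
$$

They show that $(u,\Sigma)$ is Lipschitz on $\Theta_M$ with a constant polynomial in $M$. The number of response patterns is bounded, and masking responses does not increase total variation. This proves (b). ∎

### D.3 Proof of Theorem 3(b) and (c)

Let $U\subset\Theta^\circ$ be a closed ball centered at $\Psi_0$. We apply Theorem 10.1 of van der Vaart (1998) to the model restricted to $U$. That theorem gives the Bernstein–von Mises property under four conditions:

- differentiability in quadratic mean at $\Psi_0$;
- nonsingular information at $\Psi_0$;
- a prior density that is continuous and positive at $\Psi_0$;
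- uniformly consistent tests of $\Psi_0$ against the complement of each neighborhood.

The first follows from Lemma D.1(a), and the second from Theorem 1(b). The third is assumed. The tests exist because $U$ is compact and $\Psi\mapsto P_\Psi$ is injective and continuous in total variation (van der Vaart, 1998, Lemma 10.6).

The full posterior differs in total variation from its conditioning on $U$ by $\Pi(U^c\mid O_{1:N})$. It remains to show that this mass tends to zero.

For (c), Doob's theorem states that, in an identified model with a Euclidean sample space, the posterior is consistent at prior-almost every parameter (van der Vaart, 1998, Theorem 10.10). It applies on $\Theta^\circ$, which has prior probability one. Since the prior density is positive, the exceptional set is Lebesgue null.

For (b), we use the following consequence of Theorem 2 of Ghosal et al. (1999). The posterior is consistent in total variation if two conditions hold. First, the prior gives positive mass to every Kullback–Leibler neighborhood of the true law. Second, for all $\delta,\gamma>0$, there are sets of laws whose complements have exponentially small prior mass and whose $\delta$-covering numbers are at most $e^{\gamma N}$ for large $N$.

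The first condition follows from Lemma D.1(a). For the second, take the laws indexed by $\Theta_M$ with $M=e^{bN}$. By Markov's inequality, the complement has prior mass $O(e^{-\kappa bN})$. By Lemma D.1(b), the logarithm of the $\delta$-covering number is at most $d(m+1)bN+O(1)$. This is below $\gamma N$ for large $N$ if $b>0$ is small enough.

The posterior is thus consistent in total variation. By part (a), the set $\{\Psi:\|P_\Psi-P_{\Psi_0}\|_{\rm TV}<\varepsilon\}$ lies in $U$ for some $\varepsilon>0$. Hence $\Pi(U^c\mid O_{1:N})\to0$. ∎

### D.4 Proof of Proposition 1

Use the family (C.2), and put $\ell^*(O)=\sup_\omega\ell(\Psi(\omega);O)$. This function is bounded, because $\ell(\Psi(0);O)\le\ell^*(O)\le0$.

A subject's likelihood depends on $\omega$ only through the phases $e^{\mathrm i\omega(t_{j+1}-t_j)}$, and it is continuous in these phases. The gaps of all $N$ subjects are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, their joint phases are dense in the corresponding torus as $\omega$ ranges over any half-line. So the subjects' likelihoods can be maximized separately:

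$$
\sup_{\omega\ge M}L_N(\Psi(\omega))=\sum_{i=1}^N\ell^*(O_i)\qquad\text{for every }M. \tag{D.1}
$$

Define $\Delta(\Psi)=E_\Psi\{\ell^*(O)-\ell(\Psi;O)\}$. It is continuous by Lemma D.1(a), and $\Delta(\Psi(0))\ge0$. If equality held, the likelihood ratio $dP_{\Psi(1)}/dP_{\Psi(0)}$ would be at most $1$ almost surely. Having mean $1$, it would equal $1$. This contradicts Theorem 1(a), which applies because $\nu$ has a density. Thus $\Delta>0$ on an open neighborhood of $\Psi(0)$ in $\Theta^\circ$.

For $\Psi_0$ in this neighborhood, (D.1) and the strong law of large numbers give the stated inequality with $c=\Delta(\Psi_0)/2$. Here we use that $\Psi(\omega)$ leaves every compact set as $\omega\to\infty$.

Finally, Lemma D.1(a) gives $L_N(\Psi)-L_N(\Psi_0)\le cN/2$ on a fixed small ball about $\Psi_0$. For large $N$, that ball therefore contains no global maximizer. ∎
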